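# Lassoing Long Memory: Exact Asymptotics for Lag Selection and Forecast Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

The lags that the lasso selects from a volatility series are commonly read as evidence about its memory. We determine what the lasso selects when the memory really is long. The data follow a Gaussian autoregression whose weights decrease like $j^{-1-d}$ and sum to one, with $0<d<1/2$. The penalty is deterministic and above the noise level, and the set of candidate lags is large enough not to bind.

Over a polynomially wide range of penalties, the selected set is the same up to a vanishing fraction of its elements, and its size is asymptotic to a constant times $n^{1/(2+2d)}$. Selection probabilities are given by an optimal stopping problem, and distant selected lags locally form a Poisson process. Over a smaller range, also polynomially wide, the relative excess forecast error variance is asymptotically $2d/(1+2d)$ times the number of selected lags divided by $n$. The upper end of each range is sharp in order.

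**Keywords:** Realized Volatility, Heterogeneous Autoregressive Model, Long Memory, Lasso, Optimal Stopping

**JEL Classification:** C22, C52, C58

## 1 Introduction

Realized volatility has slowly decaying autocorrelations, and its logarithm is close to Gaussian (Andersen, Bollerslev, Diebold & Ebens 2001). The heterogeneous autoregressive (HAR) model of Corsi (2009) imitates this persistence with a daily, a weekly and a monthly average. Whether such a finite lag structure belongs to the data or only approximates them is a question of model selection.

Audrino & Knaus (2012) put this question to the lasso of Tibshirani (1996). They show that positive HAR coefficients imply the irrepresentable condition of Zhao & Yu (2006), so that the lasso asymptotically recovers the HAR lags if the model is true. On stock data it selects something else: a short block of recent lags, followed by scattered lags, many of which change as the sample moves. They suggest that the long memory of volatility may be spurious, and they leave the meaning of the distant lags open. Audrino, Camponovo & Roth (2017) and Audrino, Huang & Okhrin (2019) continue this line with tests and more flexible specifications.

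To interpret such findings one needs to know what the lasso does under long memory. The standard theories do not cover this case. Nardi & Rinaldo (2011) and Basu & Michailidis (2015) give consistency results and error bounds for sparse, stable models. Exact asymptotics are known for designs with independent rows and well-conditioned covariance (Bayati & Montanari 2012, Celentano, Montanari & Wei 2023). Lecué & Shang (2026) obtain matching upper and lower bounds for non-sparse signals, with independent rows and diagonal covariance. In our setting every coefficient is non-zero, the rows are strongly dependent, and the condition number diverges.

This paper gives exact asymptotics for Gaussian autoregressions with decreasing weights $\phi_j\sim c_\phi j^{-1-d}$ that sum to one. The penalty $\lambda$ is at least a large multiple of $\sqrt{\log n/n}$, and the number of candidate lags is of larger order than $\lambda^{-1/(1-d)}$. We show that the lasso converges locally to an optimal stopping problem in which $\lambda$ does not appear. For penalties below explicit thresholds, this yields

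$$
\text{number of selected lags}\sim C\,n^{1/(2+2d)},\qquad
\frac{\text{excess forecast error variance}}{\text{innovation variance}}\sim\frac{2d}{1+2d}\cdot\frac{\text{number of selected lags}}{n}.
$$

It also yields the selection probability of each lag $j=o(\lambda^{-1/(1-d)})$ and a Poisson law for the distant ones.

Section 2 introduces the model and states the theorems. Section 3 relates them to the empirical findings, and Section 4 concludes. The proofs are in the appendices.

## 2 Theoretical Foundation

### 2.1 A HAR Model with Long Memory

Let $x_t$ denote log realized variance, and suppose that

$$
x_t-\alpha=\sum_{j\ge1}\phi_j(x_{t-j}-\alpha)+\varepsilon_t,\qquad \varepsilon_t\ \text{i.i.d. }\mathcal N(0,1). \tag{1}
$$

The unit innovation variance is only a choice of scale.

**Assumption 1.** *The weights satisfy $\phi_1\ge\phi_2\ge\dots$, $\sum_j\phi_j=1$, and $\phi_j\sim c_\phi j^{-1-d}$ for some $c_\phi>0$ and $0<d<1/2$.*

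This is a HAR model with unboundedly many horizons: the average over $h$ days has coefficient $h(\phi_h-\phi_{h+1})\ge0$. The class contains fractional noise $(1-B)^dx_t=\varepsilon_t$, where $B$ is the lag operator (Hosking 1981). It also contains mixtures of the fractional weights with daily, weekly and monthly averages.

We use the stationary solution $x_t=\alpha+\sum_{k\ge0}\psi_k\varepsilon_{t-k}$, where $\sum\psi_kz^k=(1-\sum\phi_jz^j)^{-1}$. Its autocovariance is $\gamma$, its variance is $\gamma_0$, and $\rho=\gamma/\gamma_0$.

### 2.2 The lasso and its limit problem

Given $x_{1-p},\dots,x_n$, the lasso estimate $\hat b$ minimizes

$$
\frac1{2n}\sum_{t=1}^n\Big(x_t-a-\sum_{j=1}^pb_jx_{t-j}\Big)^2+\lambda\sum_{j=1}^p|b_j|
$$

jointly with the intercept $a$. Set $\hat b_j=0$ for $j>p$, and define

$$
\hat S=\{j:\hat b_j\ne0\},\qquad \mathcal R=\sum_{i,j\ge1}(\hat b_i-\phi_i)(\hat b_j-\phi_j)\gamma(i-j).
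$$

On an independent copy of the process, the fitted forecast has error variance $1+\mathcal R$. Three quantities organize the results:

$$
m=\lceil\lambda^{-1/(1-d)}\rceil,\qquad \nu_j=\sqrt{n\gamma_0}\,\phi_j,\qquad J=(c_\phi\sqrt{n\gamma_0})^{1/(1+d)}.
$$

Here $m$ will be the order of the largest selected lag. The number $\nu_j$ is the signal strength of lag $j$, and $\nu_j\sim(j/J)^{-1-d}$ as $j\to\infty$.

**Assumption 2.** *The sequences $\lambda$ and $p$ are deterministic, $A\sqrt{\log n/n}\le\lambda\le n^{-c_0}$, $p/m\to\infty$ and $p\le n/2$. Here $c_0>0$ is arbitrary and $A$ is a sufficiently large constant depending on $\phi$.*

To define the limit problem, put for $k\ne0$

$$
\kappa_k=\gamma_0\sum_{i\ge1}\phi_i(\phi_{|k|}-\phi_{|k|+i})>0,\qquad
\bar\kappa=\sum_{k\neq0}\kappa_k,\qquad
(Kw)_j=\sum_{k\ne0}\kappa_k(w_j-w_{j+k}).
$$

The operator $K$ is the inverse of the correlation matrix of $x$. Let $(Z_j)_{j\in\mathbb Z}$ be a stationary standard Gaussian sequence with autocorrelation $\rho$. For $\nu>0$, let $w^\nu$ be the smallest solution of

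$$
w_j=\max\Big\{Z_j,\ \frac1{\bar\kappa}\Big(\sum_{k\ne0}\kappa_kw_{j+k}-\nu\Big)\Big\},\qquad j\in\mathbb Z, \tag{2}
$$

and define the *selection curve*

$$
q(\nu)=\mathrm P(w_0^\nu=Z_0).
$$

Equation (2) describes a searcher who jumps between lags at rates $\kappa_k$, pays $\nu$ per unit of time, and receives $Z_j$ on stopping at $j$. It is a spatial version of McCall's (1970) search problem, and $q(\nu)$ is the proportion of lags at which stopping is optimal. Related stationary obstacle problems arise for divisible sandpiles (Levine, Murugan, Peres & Ugurcan 2016).

### 2.3 Lassoing the long-memory HAR model

The first theorem describes the coarse shape of the estimate. The constants $c,C>0$ do not depend on $n$.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold with probability $1-O(1/n)$. All $\hat b_j$ are non-negative, $cm\le\max\hat S\le Cm$, $\mathcal R\ge c/m$, and every finite interval $I$ of lags satisfies*

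$$
\Big|\sum_{j\in I}(\hat b_j-\phi_j)\Big|\le C\lambda|I|^{1-2d}. \tag{3}
$$

By (3), the total weight of the lags in $(L,2L]$ is estimated with vanishing relative error whenever $L=o(m)$. This holds even where each individual weight is far below the noise level. The next theorem shows how the lasso distributes that weight.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $j=j_n=o(m)$.*

*(i) $\mathrm P(j\in\hat S)/q(\nu_j)\to1$. The function $q$ is continuous and non-decreasing, tends to one at infinity, and satisfies $q(\nu)\sim\nu\sqrt{2\log(1/\nu)}$ as $\nu\to0$.*

*(ii) If $j/J\to\infty$, then the points*

$$
\Big(q(\nu_j)(i-j),\ \ q(\nu_j)\,\hat b_i/\phi_j\Big),\qquad i\in\hat S,
$$

*converge in distribution to a Poisson process on $\mathbb R\times[0,\infty)$ with intensity $e^{-y}\,\mathrm ds\,\mathrm dy$.*

*(iii) Let $\hat S'$ be computed from a later window of length $n$ that shares $\lfloor\varrho n\rfloor$ dates with the first, where $0\le\varrho<1$ is fixed. If $j/J\to\infty$, then $\mathrm P(j\in\hat S'\mid j\in\hat S)\to0$.*

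The main result concerns the whole fitted model. Define

$$
\lambda_{\rm size}=n^{-\frac{1-d}{2+2d}},\qquad
\lambda_{\rm risk}=n^{-\frac12+\frac{d^2}{1+d}},\qquad
Q=\int_0^\infty q(s^{-1-d})\,\mathrm ds\in(0,\infty).
$$

Both thresholds exceed $n^{-1/2}$ by a power of $n$, and $\lambda_{\rm risk}=o(\lambda_{\rm size})$.

**Theorem 3.** *Let Assumptions 1 and 2 hold. All limits are in probability.*

*(i) If $\lambda=o(\lambda_{\rm size})$, then $|\hat S|/J\to Q$. If $\hat S'$ is computed from the same series with another pair $(\lambda',p')$ satisfying these conditions, then $|\hat S\triangle\hat S'|/|\hat S|\to0$.*

*(ii) If $\lambda=o(\lambda_{\rm risk})$, then*

$$
\frac{n\mathcal R}{|\hat S|}\to\frac{2d}{1+2d}. \tag{4}
$$

*(iii) If $\lambda/\lambda_{\rm size}\to\infty$, then $|\hat S|/J\to0$. If $\lambda/\lambda_{\rm risk}\to\infty$, then $n\mathcal R/|\hat S|\to\infty$.*

The penalty disappears from the limit for a simple reason. For a non-negative solution it enters the optimality conditions as an additive constant, and under long memory the inverse correlation operator $K$ annihilates constants. The penalty determines where selection ends, but well before that point it has no first-order effect.

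The limit in (4) depends on the weights only through $d$. For $d=0.4$ it equals $4/9$, and the two thresholds are about $n^{-0.21}$ and $n^{-0.39}$.

In the range of (ii), $\mathcal R$ has exact order $n^{-(1+2d)/(2+2d)}$, with no logarithmic factor. Any autoregression on the first $k$ lags has excess error at least $c/k$, by (9) below. To match the lasso it therefore needs at least of order $|\hat S|^{1+2d}$ lags, even with ideal coefficients.

## 3 Empirical Implications

Table 1 summarizes the lasso estimates in Table 2 of Audrino & Knaus (2012) and compares them with the weights of fractional noise.

**Table 1: Weights summed over blocks of lags**

| Lags | 1 | 2 | 3–5 | 6–10 | 11–22 |
|---|---|---|---|---|---|
| Lasso, mean over nine stocks | 0.427 | 0.133 | 0.132 | 0.088 | 0.018 |
| Fractional noise, $d=0.4$ | 0.400 | 0.120 | 0.136 | 0.080 | 0.070 |
| Share of lags selected | 100% | 100% | 93% | 62% | 13% |

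The block sums agree closely up to lag 10 and fall short afterwards, as (3) permits for longer blocks. For $d=0.4$ and $n\approx2{,}400$ one has $J\approx8$, which is about where selection becomes intermittent. This comparison is an illustration and not a test.

The theorems show that a short block of selected lags followed by an unstable scatter is no evidence against long memory. Nor does stability of the selected set across penalties establish sparsity, since Theorem 3(i) gives such stability when every coefficient is positive. Block sums of the coefficients are informative about the true weights, while the exact positions of the distant selected lags are determined by sampling noise. The model is thus a solvable instance of what Giannone, Lenza & Primiceri (2021) call the illusion of sparsity.

## 4 Conclusions and Further Research

For Gaussian HAR models with hyperbolically decaying weights, an optimal stopping problem determines which lags the lasso selects, how many there are, and how well they forecast. Within the ranges of Theorem 3, the size and the forecast error do not depend on the penalty to first order.

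We have not treated non-Gaussian innovations, $d\ge1/2$, penalties below the noise level, or penalties chosen from the data. The stationary model also says nothing about the change in selected lags that Audrino & Knaus observe during the financial crisis.

## References

Andersen, T. G., Bollerslev, T., Diebold, F. X. & Ebens, H. (2001), 'The Distribution of Realized Stock Return Volatility', *Journal of Financial Economics* **61**, 43–76.

Audrino, F., Camponovo, L. & Roth, C. (2017), 'Testing the Lag Structure of Assets' Realized Volatility Dynamics', *Quantitative Finance and Economics* **1**, 363–387.

Audrino, F., Huang, C. & Okhrin, O. (2019), 'Flexible HAR Model for Realized Volatility', *Studies in Nonlinear Dynamics & Econometrics* **23**(3).

Audrino, F. & Knaus, S. D. (2012), 'Lassoing the HAR Model: A Model Selection Perspective on Realized Volatility Dynamics', Paper 2012-24, University of St. Gallen. Revised in *Econometric Reviews* **35** (2016), 1485–1521.

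Basu, S. & Michailidis, G. (2015), 'Regularized Estimation in Sparse High-Dimensional Time Series Models', *Annals of Statistics* **43**, 1535–1567.

Bayati, M. & Montanari, A. (2012), 'The LASSO Risk for Gaussian Matrices', *IEEE Transactions on Information Theory* **58**, 1997–2017.

Boucheron, S., Lugosi, G. & Massart, P. (2013), *Concentration Inequalities*, Oxford University Press.

Celentano, M., Montanari, A. & Wei, Y. (2023), 'The Lasso with General Gaussian Designs with Applications to Hypothesis Testing', *Annals of Statistics* **51**, 2194–2220.

Corsi, F. (2009), 'A Simple Approximate Long-Memory Model of Realized Volatility', *Journal of Financial Econometrics* **7**, 174–196.

Doney, R. A. (1997), 'One-Sided Local Large Deviation and Renewal Theorems in the Case of Infinite Mean', *Probability Theory and Related Fields* **107**, 451–465.

Giannone, D., Lenza, M. & Primiceri, G. E. (2021), 'Economic Predictions with Big Data: The Illusion of Sparsity', *Econometrica* **89**, 2409–2437.

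Hosking, J. R. M. (1981), 'Fractional Differencing', *Biometrika* **68**, 165–176.

Janson, S. (1997), *Gaussian Hilbert Spaces*, Cambridge University Press.

Komlós, J., Major, P. & Tusnády, G. (1976), 'An Approximation of Partial Sums of Independent RV's, and the Sample DF. II', *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **34**, 33–58.

Leadbetter, M. R., Lindgren, G. & Rootzén, H. (1983), *Extremes and Related Properties of Random Sequences and Processes*, Springer.

Lecué, G. & Shang, Z. (2026), 'Sharp Convergence Rate of the Estimation Error of LASSO via the Feature Space Decomposition Method', arXiv:2610.30622.

Levine, L., Murugan, M., Peres, Y. & Ugurcan, B. E. (2016), 'The Divisible Sandpile at Critical Density', *Annales Henri Poincaré* **17**, 1677–1711.

McCall, J. J. (1970), 'Economics of Information and Job Search', *Quarterly Journal of Economics* **84**, 113–126.

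Nardi, Y. & Rinaldo, A. (2011), 'Autoregressive Process Modeling via the Lasso Procedure', *Journal of Multivariate Analysis* **102**, 528–549.

Rudelson, M. & Vershynin, R. (2013), 'Hanson–Wright Inequality and Sub-Gaussian Concentration', *Electronic Communications in Probability* **18**(82).

Tibshirani, R. (1996), 'Regression Shrinkage and Selection via the Lasso', *Journal of the Royal Statistical Society B* **58**, 267–288.

Zhao, P. & Yu, B. (2006), 'On Model Selection Consistency of Lasso', *Journal of Machine Learning Research* **7**, 2541–2563.

Zou, H., Hastie, T. & Tibshirani, R. (2007), 'On the "Degrees of Freedom" of the Lasso', *Annals of Statistics* **35**, 2173–2192.

## A Proof of Theorem 1

We first replace the sample covariance matrix by the true one and apply a maximum principle. This builds on the observation of Audrino & Knaus (2012, Lemma 1) that positivity of the HAR weights controls the lasso. A fixed point argument then returns us to the actual estimator.

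Throughout, $n$ is large and, without loss of generality, $\alpha=0$. The symbols $\lesssim$ and $\asymp$ hide constants. Coefficient sequences are extended to $\mathbb Z$ by zero. For a filter $g$ we write $\hat g(\omega)=\sum g_ke^{ik\omega}$, and frequency integrals are over $[-\pi,\pi]$ with measure $\mathrm d\omega/2\pi$.

A polynomial $X$ of degree at most two in Gaussian variables satisfies $\|X\|_r\le r\|X\|_2$ for $r\ge2$ (Janson 1997, Theorem 5.10). Hence

$$
|X|\lesssim\|X\|_2\log n\quad\text{with probability at least }1-n^{-4}. \tag{5}
$$

**Lemma 1.** *We have $\gamma(k)\asymp(1+|k|)^{2d-1}$, and the spectral density $f=|1-\hat\phi|^{-2}$ satisfies $f\asymp|\omega|^{-2d}$. The operator $K$ has symbol $\gamma_0/f$, so that $K\rho=\mathbf 1_{\{0\}}$ and $\bar\kappa\ge1$. For $R\ge1$ and intervals $I$,*

$$
\sum_k\kappa_k\min\{|k|/R,(|k|/R)^d\}\lesssim R^{-2d},\qquad \|K\mathbf 1_I\|_1\lesssim|I|^{1-2d}. \tag{6}
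$$

*Proof.* The sequence $\psi$ is the renewal sequence of the distribution $\phi$. The tail of $\phi$ is regularly varying with index $-d$, and $j\phi_j/\sum_{i>j}\phi_i$ is bounded. Under these conditions Doney (1997, Theorem B) gives $\psi_k\sim Ck^{d-1}$. Since all $\psi_k$ are positive, the claim on $\gamma(k)=\sum_i\psi_i\psi_{i+|k|}$ follows. The claim on $f$ follows from

$$
|\omega|^d\lesssim\sum_j\phi_j(1-\cos j\omega)\le|1-\hat\phi(\omega)|\le\sum_j\phi_j\min(2,j|\omega|)\lesssim|\omega|^d.
$$

For $k\ge1$, the $k$th Fourier coefficient of $|1-\hat\phi|^2$ is $-\phi_k+\sum_i\phi_i\phi_{i+k}=-\kappa_k/\gamma_0$. All the coefficients sum to zero, so $K$ has the stated symbol. Also $1=(K\rho)_0\le\bar\kappa$. Telescoping gives

$$
\sum_{k>r}\kappa_k=\gamma_0\sum_i\phi_i\sum_{r<k\le r+i}\phi_k\lesssim\sum_i\phi_i\min(ir^{-1-d},r^{-d})\lesssim r^{-2d}.
$$

Summing over dyadic ranges proves (6), because $\|K\mathbf 1_I\|_1\le2\sum_k\kappa_k\min(|k|,|I|)$. □

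Since all $\kappa_k$ are positive, we have a *maximum principle*: if $w$ vanishes at infinity and has a positive maximum at $j$, then $(Kw)_j>0$.

For $y\in\mathbb R^p$, let $b(y)$ minimize $\frac12\langle v,\gamma*v\rangle-\langle y,b\rangle+\lambda\|b\|_1$ over $b\in\mathbb R^p$, where $v=b-\phi$. The minimizer is unique and continuous in $y$. With $U=\gamma*v$, it is characterized by

$$
y_j-U_j\in\lambda\,\partial|b_j|,\qquad 1\le j\le p. \tag{7}
$$

Note that $KU=\gamma_0v$ and that $U$ vanishes at infinity.

**Lemma 2.** *If $\|y\|_\infty\le\lambda/2$, then $b=b(y)$ is non-negative and supported in $[1,C_1m]$ for a constant $C_1$. Moreover $\|U\|_\infty\lesssim\lambda$, and for all intervals $I$ and all $L\ge1$,*

$$
\Big|\sum_{j\in I}v_j\Big|\lesssim\lambda|I|^{1-2d},\qquad \sum_{j>L}|v_j|\lesssim L^{-d}. \tag{8}
$$

*Proof.* At a positive maximum of $U$ we would have $b_j>\phi_j\ge0$, and then $U_j=y_j-\lambda<0$ by (7). So $U\le0$. A negative $b_j$ would give $U_j=y_j+\lambda>0$, so $b\ge0$.

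By (7), $-U\le2\lambda$ on $[1,m]$. Put $g=\phi\mathbf 1_{(m,\infty)}+C\lambda m^{-2d}\mathbf 1_{[1,m]}$, with $C$ so large that $\gamma*g\ge2\lambda$ on $[1,m]$. Outside $[1,m]$ we have $K(-U-\gamma*g)=-\gamma_0b\le0$. The maximum principle gives $-U\le\gamma*g$ everywhere.

Since $g_i\lesssim(m+i)^{-1-d}$ for $i\ge1$, Lemma 1 yields $\gamma*g\lesssim m^{d-1}\asymp\lambda$. For $j\ge m$, splitting the convolution at $|i-j|=j/2$ gives

$$
(\gamma*g)_j\lesssim j^{d-1}+m^{-d}j^{2d-1}\lesssim\lambda(m/j)^{1-2d}.
$$

A positive $b_j$ requires $-U_j\ge\lambda/2$, which forces $j\le C_1m$.

The first bound in (8) follows from $\gamma_0\sum_Iv_j=\langle K\mathbf 1_I,U\rangle$ and (6). For $L\le C_1m$, apply it to $(L,C_1m]$ to get $\sum_{j>L}b_j\lesssim L^{-d}+\lambda m^{1-2d}\lesssim L^{-d}$. The second bound follows. □

Let $\langle\cdot,\cdot\rangle_n$ be the centered sample covariance over $t=1,\dots,n$. For a summable filter $g$, define

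$$
\xi_j=\langle B^jx,\varepsilon\rangle_n,\qquad E_j(g)=\langle B^jx,g(B)x\rangle_n-(\gamma*g)_j.
$$

Let $\bar m$ be the least power of two that is at least $2C_1m$.

**Lemma 3.** *With probability $1-O(1/n)$, we have $\max_{j\le p}|\xi_j|\le\lambda/4$, and every $v$ arising in Lemma 2 satisfies*

$$
\max_{j\le p}|E_j(v)|\le\lambda/4,\qquad \max_{j\le\bar m}|E_j(v)-E_1(v)|\le n^{-1/2-c}.
$$

*Proof.* The uncentered score $n^{-1}\sum_t\varepsilon_tx_{t-j}$ is a mean zero Gaussian quadratic form. Its matrix has Hilbert–Schmidt norm $O(n^{-1/2})$ and operator norm $O(n^{d-1})$. By the Hanson–Wright inequality (Rudelson & Vershynin 2013), its modulus exceeds $s$ with probability at most $2\exp(-c\min(ns^2,n^{1-d}s))$. Centering changes it by $O(n^{d-1}\log n)$, by (5). This proves the first claim for large $A$.

*A variance bound.* Let $y,y'$ be jointly stationary centered Gaussian series with spectral densities $f_y,f_{y'}$ and $n\times n$ covariance matrices $\Gamma_y,\Gamma_{y'}$. By Wick's formula, the squared $L^2$ error of $\langle y,y'\rangle_n$ is at most a constant times $n^{-2}\operatorname{tr}(\Gamma_y\Gamma_{y'})+\operatorname{Var}\bar y\operatorname{Var}\bar y'$.

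Let $D(\omega)=n/(1+n^2\omega^2)$, extended periodically. It dominates the Fejér kernel up to a constant, and $D(\omega)D(\omega')\lesssim nD(\omega-\omega')$. Both terms are therefore bounded by a constant times

$$
n^{-1}\int(D*f_y)\,f_{y'}.
$$

For $y=B^jx$ we have $D*f_y\lesssim(|\omega|+1/n)^{-2d}$. For $y=(B^j-B)x$ with $j\le\bar m$ we have $f_y\lesssim m^{2d}$, and so $D*f_y\lesssim m^{2d}$.

*Haar expansion.* For a dyadic interval $I\subset[1,\bar m]$ of length $\ell\ge2$, let $\sigma_I$ equal $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. Then

$$
v=\sum_I\langle v,\sigma_I\rangle\frac{\sigma_I}{|I|}+\Big(\sum_{i\le\bar m}v_i\Big)\frac{\mathbf 1_{[1,\bar m]}}{\bar m}-\phi\mathbf 1_{(\bar m,\infty)}.
$$

The filters in this expansion are deterministic, so we can apply (5) to all of them and all $j\le p$ at once.

The transform of $\sigma_I/\ell$ is $O(\min\{\ell|\omega|,(\ell|\omega|)^{-1}\})$. The variance bound gives $\|E_j(\sigma_I/\ell)\|_2\lesssim n^{-1/2}\ell^{2d-1/2}$. Use the first part of (8) for intervals meeting $[1,L]$ and the second part for the others. With $L=\max\{\ell,(\ell^{2d}/\lambda)^{1/(1+d)}\}$ and $\ell\lesssim m$, we obtain

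$$
\sum_{|I|=\ell}|\langle v,\sigma_I\rangle|\lesssim L\lambda\ell^{-2d}+L^{-d}\lesssim(\lambda\ell^{-2d})^{d/(1+d)}.
$$

The product of the two bounds is a power of $\ell$, so it is largest at an end of the range. The Haar terms thus contribute to $E_j(v)$ at most

$$
Cn^{-1/2}(\log n)^2\big(\lambda^{d/(1+d)}+m^{d-1/2}\big)\le n^{-1/2-c}.
$$

Each of the last two terms in the expansion is $O(m^{-d})$ times a deterministic filter $g$ with $|\hat g|\lesssim\min\{1,(m|\omega|)^{-1}\}$. For the tail of $\phi$ this follows by Abel summation. For such $g$ the variance bound gives

$$
\|E_j(g)\|_2^2\lesssim\frac{(m^{4d-1}+n^{4d-1})\log n}{n},\qquad
\|E_j(g)-E_1(g)\|_2^2\lesssim\frac{m^{4d-1}}n\quad(j\le\bar m).
$$

These terms contribute $O(n^{-1/2-c})$ to $E_j(v)-E_1(v)$. To $E_j(v)$ they contribute at most a further $Cm^{-d}n^{2d-1}(\log n)^2\asymp\lambda(m/n)^{1-2d}(\log n)^2$. This is $o(\lambda)$ because $m\le n^{1/(2-2d)}$. □

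*Proof of Theorem 1.* The design, including the constant, has full column rank almost surely. Indeed, its Gram determinant is a polynomial in the observations that is non-zero when $x_t=\mathbf 1\{t=0\}$. So the lasso solution is unique.

On the event of Lemma 3, the continuous map $e\mapsto(E_j(b(\xi-e)-\phi))_{j\le p}$ sends the cube $\|e\|_\infty\le\lambda/4$ into itself. By Brouwer's theorem it has a fixed point $e$. At this point, (7) with $y=\xi-e$ is exactly the optimality condition of the lasso. Thus $\hat b=b(\xi-e)$, and Lemma 2 applies to $\hat b$.

By (3), the estimated weight of $(L,2L]$ is at least $cL^{-d}-C\lambda L^{1-2d}$. This is positive when $L$ is a small multiple of $m$, which gives the lower bound on $\max\hat S$.

Finally, let $b$ be any vector supported in $[1,k]$, and put $I=(k,2k]$. The Cauchy–Schwarz inequality and (6) give

$$
k^{-2d}\lesssim\Big|\sum_Iv_j\Big|^2\le\int|\hat v|^2f\cdot\int|\hat{\mathbf 1}_I|^2/f\lesssim\langle v,\gamma*v\rangle\,k^{1-2d}. \tag{9}
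$$

Taking $k\asymp m$ proves $\mathcal R\ge c/m$. □

## B The Limit Problem

We prove a comparison lemma, construct $w^\nu$, and solve (2) asymptotically for small $\nu$. The last lemma gives the constant in (4).

**Lemma 4.** *Fix $j\in\mathbb Z$, $R\ge1$, $\Lambda>0$ and $\delta\ge0$, and put*

$$
H_i=\frac{\Lambda}{1-2^{-d}}\big[(1+|i-j|/R)^d-1\big].
$$

*Then $\|KH\|_\infty\le C\Lambda R^{-2d}$. Suppose that $|w_i|+|w_i'|\le\Lambda(1+|i-j|/R)^d$ for all $i$, and that for $|i-j|\le R$,*

$$
(Kw)_i\ge-a,\qquad\text{and either}\quad w_i'\le w_i+\delta\quad\text{or}\quad(Kw')_i\le-a'.
$$

*If $a'-a>C\Lambda R^{-2d}$, then $w'\le w+\delta+H$ everywhere.*

*Proof.* The bound on $KH$ follows from (6). The sequence $w'-w-H$ is non-positive for $|i-j|>R$. If it exceeds $\delta$ somewhere, it attains its maximum at some $i$ with $|i-j|\le R$. There the second alternative holds, and

$$
0\le K(w'-w-H)_i\le-a'+a+C\Lambda R^{-2d}<0,
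$$

a contradiction. □

Define

$$
A_j=\sup_i\big(|Z_i|-2\sqrt{\log(e+|i-j|)}\big)_+,\qquad
\mu^\nu=\nu+Kw^\nu,\qquad
M_j^\nu=\nu+\sum_k\kappa_k(Z_j-w^\nu_{j+k}).
$$

A union bound gives $\mathrm P(A_j>s)\lesssim e^{-s^2/2}$. Equation (2) says that $\mu_j^\nu$ and $w_j^\nu-Z_j$ are non-negative and that at least one of them is zero. Therefore

$$
M_j^\nu=\mu_j^\nu-\bar\kappa(w_j^\nu-Z_j),\qquad \mu^\nu_j=(M^\nu_j)_+. \tag{10}
$$

**Lemma 5.** *(i) The solution $w^\nu$ exists, is a shift-equivariant function of $Z$, and is continuous and non-increasing in $\nu$. For all $i$ and $j$,*

$$
|w_i^\nu|\le A_j+2\sqrt{\log(e+C\nu^{-1/(2d)}+|i-j|)}. \tag{11}
$$

*(ii) We have $\mathrm P(M_0^\nu=0)=0$ and $q(\nu)=\mathrm P(M_0^\nu>0)=\mathrm E[Z_0\mu_0^\nu]$. The function $q$ is continuous and non-decreasing, and $M_0^\nu\to\infty$ almost surely as $\nu\to\infty$.*

*Proof.* (i) Call the right side of (11) $F_i$. Then $F\ge|Z|$, and (6) gives $KF\ge-\nu$ if $C$ is large. Iterate the right side of (2), starting from $Z$. The iterates increase and stay below $F$ and below every solution. Their limit is thus the smallest solution. Each iterate is convex and non-increasing in $\nu$, so the limit is too, and hence it is continuous.

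We also need uniqueness among solutions $\tilde w$ of growth $O(\sqrt{\log|i|})$. Lemma 4 with $\delta=0$ and large $R$ gives $\tilde w_j\le w_j^{\nu'}$ for every $j$ and every $\nu'<\nu$. Continuity and minimality give $\tilde w=w^\nu$. This argument applies to every sequence $Z$ with $A_0<\infty$.

(ii) Suppose $M_0^\nu\ge0$ and $y\ge-M_0^\nu$. Since $K\rho=\mathbf 1_{\{0\}}$, the sequence $w^\nu+y\rho$ solves (2) with $Z+y\rho$ in place of $Z$. By uniqueness, the new value of $M_0^\nu$ is $M_0^\nu+y$.

Write $Z=Z^\perp+Z_0\rho$, where $Z^\perp$ is independent of $Z_0$. By the preceding paragraph there is a threshold $y_*(Z^\perp)\in(-\infty,\infty]$ such that $M_0^\nu=Z_0-y_*$ for $Z_0\ge y_*$, and $M_0^\nu<0$ otherwise. The identities now follow from $\mathrm E[Z_0(Z_0-y)_+]=\mathrm P(Z_0>y)$. The other claims hold because $M_0^\nu-\nu$ is continuous and non-decreasing in $\nu$. □

The identity $q=\mathrm E[Z_0\mu_0]$ is a stationary analogue of the degrees of freedom formula of Zou, Hastie & Tibshirani (2007).

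In the next two lemmas $\nu\to0$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(\nu^k)$ for every $k$. Let $\Psi(u)=\mathrm E(Z_0-u)_+$, and define $\tau=\tau(\nu)$ by $\Psi(\tau)=\nu$. The usual Gaussian tail expansions give, for bounded $y$,

$$
\tau\sim\sqrt{2\log(1/\nu)},\qquad\Psi(\tau+y/\tau)\sim e^{-y}\nu,\qquad\mathrm P(Z_0>\tau+y/\tau)\sim e^{-y}\tau\nu. \tag{12}
$$

**Lemma 6.** *Let $Y_i$, $|i|\le\nu^{-C}$, be jointly Gaussian standard variables with $\operatorname{Var}\sum_{i\in S}Y_i\lesssim|S|^{1+2d}$ for every set $S$. Let $a_i\ge0$ be deterministic, let $1\le u\le\log(1/\nu)$, and fix $\delta_1>0$. Then w.o.p.*

$$
\Big|\sum_ia_i(Y_i-u)_+-\Psi(u)\sum_ia_i\Big|\le o(1)\Big(\Psi(u)\sum_ia_i+\nu^{-\delta_1}\max_ia_i\Big),
$$

*with bounds that are uniform in $a$ and $u$.*

*Proof.* The weights have polynomially many level sets, so it suffices to treat $a=\mathbf 1_I$ for an arbitrary set $I$. Put $N=\max\{|I|\Psi(u),\nu^{-\delta_1}\}$ and $k=\lceil N^{1+\delta_2}\rceil$, where $\delta_2>0$ satisfies $(1+\delta_2)(1/2+d)<1$. Let

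$$
X(u)=\max_{S\subset I,\ |S|\le k}\ \sum_{i\in S}(Y_i-u).
$$

This is a maximum of Gaussian variables with variances $O(k^{1+2d})$. By Gaussian concentration (Boucheron, Lugosi & Massart 2013, Theorem 5.6), w.o.p. it lies within $k^{1/2+d}\log(1/\nu)=o(N)$ of its mean. That mean is at most $|I|\Psi(u)$.

The same argument at level $u-1/u$ gives $X(u-1/u)\le CN<k/u$. Thus w.o.p. fewer than $k$ of the $Y_i$, $i\in I$, exceed $u$, and $X(u)=\sum_I(Y_i-u)_+$. By the Cauchy–Schwarz inequality, the means of these two variables differ by $o(1)$. □

By Lemma 1, the variance condition holds for $Z$. It also holds, uniformly in $k\neq0$, for $Y_i=(Z_i+Z_{i+k})/\sqrt{2+2\rho(k)}$. Put $\rho_*=\sup_{k\ne0}\rho(k)<1$ and $u'=u\sqrt{2/(1+\rho_*)}$. For $u=\tau+O(1/\tau)$ there is $c_*\in(0,1)$ such that

$$
(Z_i-u)_+\mathbf 1\{Z_{i+k}>u\}\le2(Y_i-u')_+,\qquad
\Psi(u')+\mathrm P(Z_i>u,Z_{i+k}>u)\lesssim\nu^{1+c_*}. \tag{13}
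$$

Fix $0<\delta_0<\min\{c_*/2,(1-2d)/(8d)\}$, and put $r=\nu^{-\delta_0}$.

**Lemma 7.** *Fix $\eta\in(0,1]$. W.o.p. the following both hold:*

*(i) $M_0^\nu\le Z_0-\tau+\eta/\tau$.*

*(ii) If $Z_0>\tau+\eta/\tau$ and $Z_k\le\tau-\eta/\tau$ for all $0<|k|\le r$, then $M_0^\nu\ge Z_0-\tau-\eta/\tau$.*

*Consequently $q(\nu)\sim\nu\tau$ and $\mathrm P(M_0^\nu>-1/\tau)\lesssim\nu\tau$.*

*Proof.* We drop the superscript $\nu$, and call a quantity *negligible* if it is $O(\nu^c)$ for some $c>0$.

*Step 1: kernels.* Let $h_s=e^{-sK}\mathbf 1_{\{0\}}$ be the law at time $s$ of the random walk with jump rates $\kappa_k$. Put $G_T=\int_0^Th_s\,\mathrm ds$. Fourier inversion gives $\|h_s\|_\infty\lesssim s^{-1/(2d)}$ and $G_\infty=\rho$. Applying (6) to $\min(1,|k|/L)$ gives $\sum_{|k|>L}h_s(k)\lesssim sL^{-2d}$. Moreover,

$$
KG_T=\mathbf 1_{\{0\}}-h_T,\qquad 0\le G_T\le\rho,\qquad\|G_T\|_1=T,\qquad\|\rho-G_T\|_\infty\lesssim T^{1-1/(2d)}.
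$$

Take $T=\nu^{-(1+2d)/2}$, $T_0=r^{d/2}$ and $R=\nu^{-2/d}$. Then $T\nu$ is negligible and $\|h_T\|_\infty\lesssim\nu^{1+(1-2d)/(4d)}$. We use Lemma 6 with $\delta_1\le\delta_0$ so small that $\nu^{-\delta_1}r^{2d-1}$ and $\nu^{-\delta_1}T_0^{1-1/(2d)}$ are negligible.

We use Lemma 4 with $j=0$ and $\Lambda=1/\nu$, so that $\|KH\|_\infty\lesssim\nu^3$. Its growth condition holds for the sequences below, by (11) and because $A_0\le\log(1/\nu)$ w.o.p.

*Step 2: upper barrier.* Let $u=\tau+\eta/\tau$, $g_i=(Z_i-u)_+\mathbf 1\{|i|\le2R\}$ and $F=u+G_T*g$. For all $|i|\le R$, Lemma 6 and (12) give

$$
(KF)_i=g_i-(h_T*g)_i\ge-e^{-\eta/2}\nu.
$$

For these $i$ we also have $F_i\ge Z_i-(1-G_T(0))g_i$, and the last term is negligible. At every $i$, either $w_i=Z_i$ or $(Kw)_i=-\nu$. Lemma 4 therefore gives

$$
w\le\tau+\eta/\tau+G_T*g+H+O(\nu^c). \tag{14}
$$

*Step 3: lower barrier.* Now let $u=\tau-\eta/\tau$. Put $\tilde g_i=(Z_i-u)_+$ if $|i|\le2R$ and $Z_{i+k}\le u$ for all $0<|k|\le r$, and put $\tilde g_i=0$ otherwise. By (13) and Lemma 6, the isolation requirement reduces $h_T*\tilde g$ by at most

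$$
Cr\big(\nu^{1+c_*}+\nu^{-\delta_1}\|h_T\|_\infty\big)=o(\nu).
$$

Hence $(h_T*\tilde g)_i\ge e^{\eta/2}\nu$ for $|i|\le R$.

Let $\tilde F=u+G_T*\tilde g$ and $|i|\le R$. If $\tilde g_i=0$, then $(K\tilde F)_i\le-e^{\eta/2}\nu$. If $\tilde g_i>0$, then

$$
\tilde F_i\le Z_i+\sum_{|k|>r}G_T(k)\tilde g_{i+k}.
$$

By Lemma 6 this sum is $O(T\nu+\nu^{-\delta_1}r^{2d-1})$, which is negligible. Lemma 4 gives

$$
w\ge\tau-\eta/\tau-H-O(\nu^c). \tag{15}
$$

*Step 4: conclusion.* Average (14) and (15) with the weights $h_{T_0}$. The average of $H$ is at most $T_0\|KH\|_\infty$, which is negligible. The kernel $h_{T_0}*G_T$ has sum $T$ and maximum $O(T_0^{1-1/(2d)})$, so Lemma 6 shows that the average of $G_T*g$ is negligible too. Thus

$$
|(h_{T_0}*w)_0-\tau|\le\eta/\tau+O(\nu^c).
$$

Now evaluate the identity $w=h_{T_0}*w+G_{T_0}*(\mu-\nu)$ at zero. By (11) and the tail bound for $h_s$, the terms with $|k|>r$ in the second convolution sum to $O(T_0^2r^{-2d}\log(1/\nu))$. This is negligible, as are $T_0\nu$ and $(1-G_{T_0}(0))\mu_0$. Therefore

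$$
\Big|\mu_0-(w_0-Z_0)-(Z_0-\tau)+\sum_{0<|k|\le r}G_{T_0}(k)\mu_k\Big|\le2\eta/\tau. \tag{16}
$$

Since $\bar\kappa\ge1$ and $\mu\ge0$, (10) and (16) give $M_0\le Z_0-\tau+2\eta/\tau$. By stationarity, the corresponding bound holds w.o.p. at all $|k|\le r$.

If $Z_k\le\tau-2\eta/\tau$ for $0<|k|\le r$, the sum in (16) therefore vanishes. If also $Z_0>\tau+2\eta/\tau$, then (16) gives $M_0=\mu_0\ge Z_0-\tau-2\eta/\tau$. Replacing $\eta$ by $\eta/2$ proves (i) and (ii). The consequences follow from (12) and (13). □

Put $\chi(\nu)=\mathrm E[w_0^\nu(\mu_0^\nu-\nu)]$.

**Lemma 8.** *We have $\displaystyle\int_0^\infty\chi(s^{-1-d})\,\mathrm ds=\frac{2d}{1+2d}\,Q$.*

*Proof.* For jointly stationary square integrable sequences,

$$
\mathrm E[w_0(Kw')_0]=\tfrac12\sum_k\kappa_k\mathrm E[(w_0-w_k)(w'_0-w'_k)].
$$

This is a symmetric non-negative form, and $\chi(\nu)$ is its value at $w=w'=w^\nu$. Let $\bar w(\nu)=\mathrm Ew_0^\nu\ge0$ and $V=\chi/2+\nu\bar w$. Since $\mu_0^\nu w_0^\nu=\mu_0^\nu Z_0$, Lemma 5 gives $q=\chi+\nu\bar w$. In particular $0\le V\le q$.

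By convexity of the form,

$$
\tfrac12\chi(\nu')+\nu\bar w(\nu')-V(\nu)\ge\mathrm E[(w_0^{\nu'}-w_0^\nu)\mu_0^\nu]=\mathrm E[(w_0^{\nu'}-Z_0)\mu_0^\nu]\ge0.
$$

Thus $V(\nu)-V(\nu')\le(\nu-\nu')\bar w(\nu')$. Exchanging $\nu$ and $\nu'$ and using the continuity of $\bar w$, we find $V'=\bar w$. Hence

$$
q=2V-\nu V',\qquad\chi=2V-2\nu V'.
$$

Set $\nu=s^{-1-d}$ and integrate by parts. The boundary terms vanish because $V\le q$, so $\int\nu V'\,\mathrm ds=(1+d)^{-1}\int V\,\mathrm ds$. It follows that

$$
\int q\,\mathrm ds=\frac{1+2d}{1+d}\int V\,\mathrm ds,\qquad\int\chi\,\mathrm ds=\frac{2d}{1+d}\int V\,\mathrm ds.\qquad\square
$$

## C Proofs of Theorems 2 and 3

We couple the scores with a copy of $Z$, and then enclose the lasso between two solutions of (2). Put $\theta=\sqrt{\gamma_0/n}$ and $p_0=\lfloor n^{1/(2-2d)}\rfloor$, and note that $\bar m=o(p_0)$.

**Lemma 9.** *On an enlarged probability space there is a copy of $Z$ such that, with probability $1-O(1/n)$,*

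$$
\max_{1\le j\le p_0}|\xi_j/\theta-Z_j|\le n^{-c}.
$$

*It is constructed from $\varepsilon_1,\dots,\varepsilon_n$ and independent auxiliary variables, and does not depend on $\lambda$ or $p$.*

*Proof.* It suffices to show that for one $c>0$ the error has every fixed $L^r$ norm $O(n^{-c})$, uniformly in $j$. Markov's inequality and a union bound then finish the proof. For errors that are quadratic in $\varepsilon$, an $L^2$ bound is enough.

Up to a centering error of norm $O(n^{d-1/2})$, we have $\sqrt n\,\xi_j=\sum_{k\ge0}\psi_ks_{j+k}$. Here the variables $s_k=n^{-1/2}\sum_{t=1}^n\varepsilon_t\varepsilon_{t-k}$ are orthonormal. Dropping the terms with $k>p_0$ costs $O(p_0^{d-1/2})$. Reading the indices modulo $n$ changes the remaining $s_k$ by orthogonal variables of variance $2k/n$, and so costs $O((p_0/n)^{1/2})$.

Let $\omega_l=2\pi l/n$ and $F_j(\omega)=\sum_{k\le p_0}\psi_k\cos((j+k)\omega)$. The discrete Fourier transform turns the resulting expression into

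$$
2n^{-1/2}\sum_{0<l<n/2}(X_l-1)F_j(\omega_l), \tag{17}
$$

where the periodogram ordinates $X_l$ are independent standard exponentials. The omitted frequencies $0$ and $\pi$ contribute $O(p_0^dn^{-1/2})$. By Parseval's identity,

$$
\sum_lF_j(\omega_l)^2\lesssim n,\qquad\sum_l\big(F_j(\omega_{l+1})-F_j(\omega_l)\big)^2\lesssim p_0^2/n.
$$

Divide the frequencies into consecutive blocks with sizes between $\ell$ and $2\ell$, where $\ell=\lfloor(n/p_0)^{1/2}\rfloor$. Apply the coupling of Komlós, Major & Tusnády (1976) independently in each block. It gives independent standard normals $N_l$ such that each block sum of $X_l-1-N_l$ has $L^r$ norm $O(\log n)$.

Split $F_j$ into its block averages and a remainder, and apply the Marcinkiewicz–Zygmund inequality. For the averages, apply it to the independent block sums. For the remainder, apply it separately to the $X_l-1$ and the $N_l$. Replacing $X_l-1$ by $N_l$ in (17) then costs $O(\ell^{-1/2}\log n+\ell p_0/n)$.

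Take further independent standard normals $N_0$ and, for even $n$, $N_{n/2}$. For odd $n$ put $N_{n/2}=0$. The variables

$$
\zeta_k=(2/n)^{1/2}\big(N_0+(-1)^kN_{n/2}\big)+2n^{-1/2}\sum_{0<l<n/2}N_l\cos k\omega_l,\qquad1\le k\le2p_0,
$$

are independent standard normals. Extend them to an i.i.d. sequence on $\mathbb Z$, and set $Z_j=\gamma_0^{-1/2}\sum_{k\ge0}\psi_k\zeta_{j+k}$. Restoring the omitted terms again costs $O(p_0^dn^{-1/2}+p_0^{d-1/2})$. □

Let $\Omega_n$ be the event on which the conclusions of Lemmas 3 and 9 hold and $\max_{1\le j\le n}A_j\le C\sqrt{\log n}$. It has probability $1-O(1/n)$. With $e$ the fixed point from Appendix A and $U=\gamma*(\hat b-\phi)$, define

$$
W=\frac{U+\lambda+e_1}\theta,\qquad z_j=\frac{\xi_j-e_j+e_1}\theta,\qquad\mu_j=\sqrt{n\gamma_0}\,\hat b_j,\qquad M_j=\nu_j+\sum_k\kappa_k(z_j-W_{j+k}).
$$

On $\Omega_n$ we have:

- $(KW)_j=\mu_j-\nu_j$ and $\|W\|_\infty\lesssim\lambda\sqrt n$.
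- $W\ge z$ on $[1,p]$, with equality on $\hat S$. As in (10), this gives $\mu_j=(M_j)_+$.
- $|z_j-Z_j|\le n^{-c}$ for $1\le j\le\bar m$.

Below, $\delta_n=n^{-c}$ with a sufficiently small $c>0$.

**Lemma 10.** *For every $\eta\in(0,1)$ there is $s_\eta>0$ such that the following holds on $\Omega_n$ for $1/s_\eta\le j\le s_\eta m$. With $\nu^\pm=(1\pm\eta)\nu_j$,*

$$
w^{\nu^+}-\delta_n-H\le W\le w^{\nu^-}+\delta_n+H,\qquad
M_j^{\nu^-}-\delta_n\le M_j\le M_j^{\nu^+}+\delta_n. \tag{18}
$$

*Here $H\ge0$ depends on $j$, with $H_j=0$ and $|(KH)_j|\le C_\eta\lambda\sqrt n\,j^{-2d}$. In addition, for a constant $C_2$,*

$$
M_j\le M_j^{C_2\nu_j}+\delta_n,\qquad2\le j\le C_1m. \tag{19}
$$

*Proof.* We apply Lemma 4 with $\Lambda=C\lambda\sqrt n$ and $R=\beta j$. The growth condition follows from (11), because $\lambda\sqrt n\gtrsim\sqrt{\log n}$ and $\nu_j\ge1/n$. Choose $\beta$ so small that $|\nu_i/\nu_j-1|\le\eta/2$ for $|i-j|\le R$ and all large $j$. Since

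$$
\Lambda j^{-2d}\asymp\nu_j(j/m)^{1-d}, \tag{20}
$$

we have $C\Lambda R^{-2d}<\eta\nu_j/2$ once $s_\eta$ is small.

Let $|i-j|\le R$. Then $(KW)_i\ge-(1+\eta/2)\nu_j$, and either $w_i^{\nu^+}=Z_i\le W_i+\delta_n$ or $(Kw^{\nu^+})_i=-\nu^+$. Lemma 4 gives the lower bound on $W$.

Similarly, $Kw^{\nu^-}\ge-\nu^-$, and either $W_i=z_i\le w_i^{\nu^-}+\delta_n$ or $(KW)_i=-\nu_i\le-(1-\eta/2)\nu_j$. This gives the upper bound.

Insert both bounds into the definition of $M_j$, and use $\sum_k\kappa_kH_{j+k}=|(KH)_j|\le\eta\nu_j$. This proves (18) after decreasing $c$. For (19), repeat the first comparison with $R=j/2$. By (20), its condition holds with $C_2\nu_j$ in place of $\nu^+$ if $C_2$ is large. □

We use the following classical result.

**Theorem A** (Leadbetter, Lindgren & Rootzén 1983, Chapter 4 and Theorem 5.7.2). *Let $Z$ be a stationary standard Gaussian sequence with $\rho(k)\log k\to0$. As $\tau\to\infty$, the points $(k\,\mathrm P(Z_0>\tau),\ \tau(Z_k-\tau))$ converge in distribution to a Poisson process with intensity $e^{-y}\,\mathrm ds\,\mathrm dy$.*

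*Proof of Theorem 2.* (i) The properties of $q$ are in Lemmas 5 and 7. A bounded sequence of lags is selected on $\Omega_n$, by (3). Passing to subsequences, we may thus assume that $j\to\infty$ and that $\nu_j$ converges in $[0,\infty]$.

If the limit is positive or infinite, the claim follows from (18) and Lemma 5(ii). If it is zero, then (18), Lemma 7, (12) and (13) give

$$
\mathrm P(j\in\hat S)=(1+O(\eta)+o(1))\,\nu_j\tau(\nu_j)+O(1/n).
$$

The last term is of smaller order, because $\nu_j\gtrsim n^{-d/(1-d)}$. Let $\eta\to0$.

(ii) Write $\nu=\nu_j\to0$, and consider a window $|i-j|\le C/q(\nu)$. By (20), $\nu j^{2d}\to\infty$. So the window has length $o(j)$, and $\nu_i/\nu\to1$ uniformly on it.

By a union bound, with probability tending to one Lemma 7 holds at every point of the window, for both parameters $(1\pm2\eta)\nu$. By (13), with probability tending to one no exceedance of $\tau-C/\tau$ in the window has another within distance $2r$. On these events and $\Omega_n$, (18) gives

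$$
\big(\tau(Z_i-\tau)-C\eta\big)_+\le\tau\mu_i\le\big(\tau(Z_i-\tau)+C\eta\big)_+
$$

throughout the window. The probability that some $i$ in the window has $|\tau(Z_i-\tau)|\le C\eta$ is $O(\eta)$. Finally, $q(\nu)\sim\mathrm P(Z_0>\tau)\sim\tau\nu$, so $\tau\mu_i=(1+o(1))\,q(\nu)\hat b_i/\phi_j$. Apply Theorem A and let $\eta\to0$.

(iii) Apply Lemma 9 separately to the common part of the two windows, if there is one, and to each of the two remaining parts. This gives independent copies of $Z$. Uncentered scores add over the parts. Weighted sums of the copies therefore provide couplings $Z$ and $Z'$ for the two windows, jointly Gaussian with $\operatorname{Corr}(Z_j,Z_j')\le\varrho$.

By (18) and Lemma 7(i), apart from an event of probability $o(\nu)$, selection in both windows requires $Z_j+Z_j'>2\tau-C/\tau$. This has probability at most $\nu^{2/(1+\varrho)+o(1)}=o(\nu)$. □

*Proof of Theorem 3.* The condition $\lambda=o(\lambda_{\rm size})$ is equivalent to $J=o(m)$. The condition $\lambda=o(\lambda_{\rm risk})$ is equivalent to $n/m=o(J)$.

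(i) Let $S^\circ=\{j\ge1:M_j^{\nu_j}>0\}$. This set does not depend on $\lambda$ or $p$. Fix a small $a>0$ and a large $a'$. There are at most $aJ$ lags below $aJ$. By (19) and Lemma 7,

$$
\mathrm E\big[|\hat S\cap(a'J,\infty)|;\ \Omega_n\big]\lesssim\sum_{j>a'J}\nu_j\sqrt{\log(1/\nu_j)}\lesssim J\int_{a'}^\infty s^{-1-d}\sqrt{\log s}\,\mathrm ds. \tag{21}
$$

The same bound holds for $S^\circ$.

Partition $[a,a']$ into short intervals $[s,s']$. For each, put $\underline\nu=(1-2\eta)(s')^{-1-d}$ and $\overline\nu=(1+2\eta)s^{-1-d}$. For $j\in[sJ,s'J]$, (18) and monotonicity place both $M_j$ and $M_j^{\nu_j}$ between $M_j^{\underline\nu}-\delta_n$ and $M_j^{\overline\nu}+\delta_n$.

The sequence $Z$ is ergodic because $\rho(k)\to0$, and its law does not depend on $n$. By the ergodic theorem and Lemma 5(ii), the fraction of these lags that belong to $\hat S$ lies between $q(\underline\nu)-o_P(1)$ and $q(\overline\nu)+o_P(1)$. The fraction in $\hat S\triangle S^\circ$ is at most $q(\overline\nu)-q(\underline\nu)+o_P(1)$.

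Let $\eta$ and the mesh tend to zero, and then let $a\to0$ and $a'\to\infty$. We obtain $|\hat S|/J\to Q$ and $|\hat S\triangle S^\circ|/J\to0$, which proves both claims.

(ii) With $v=\hat b-\phi$,

$$
n\mathcal R=n\langle v,U\rangle=\sum_{j\ge1}(\mu_j-\nu_j)W_j-n(\lambda+e_1)\sum_jv_j.
$$

By (8), $|\sum_jv_j|\lesssim m^{-d}$, so the last term is $O(n/m)=o(J)$. Let $s_*=s_{1/2}$ be the constant from Lemma 10. We split the first sum into five ranges.

1. *Lags $j<1/s_*$.* These are all selected, so $|W_j|=|z_j|\lesssim\sqrt{\log n}$. Also $|\mu_j-\nu_j|\lesssim\lambda\sqrt n=o(J^{2d})$, by (20) at $j=J$. Their contribution is $o(J)$.

2. *Lags $1/s_*\le j<aJ$.* For small $a$ we have $\nu_j\ge2$. Then (18) gives $|W_i|\le Y_i+H_i$, where $Y_i=|Z_i|+|w_i^1|+1$ is stationary and square integrable. Hence
$$
|(KW)_jW_j|\le Y_j\Big(\bar\kappa Y_j+\sum_k\kappa_kY_{j+k}+C\lambda\sqrt n\,j^{-2d}\Big).
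$$
On $\Omega_n$, the expected absolute contribution is $O(aJ)+O(\lambda\sqrt n\,J^{1-2d})=O(aJ)+o(J)$.

3. *Lags $aJ\le j\le a'J$.* Use the partition from (i). Up to $\delta_n$, (18) places $\mu_j$ between $\mu_j^{\underline\nu}$ and $\mu_j^{\overline\nu}$, and $W_j$ between $w_j^{\overline\nu}$ and $w_j^{\underline\nu}$. The map $\nu\mapsto(\mu_0^\nu,w_0^\nu)$ is continuous in $L^2$, by Lemma 5(i) and dominated convergence. By the ergodic theorem, the contribution is $J\int_a^{a'}\chi(s^{-1-d})\,\mathrm ds+o_P(J)$.

4. *Lags $a'J<j\le s_*m$.* Put $\tau=\tau(\nu_j)$. By (11), (18) and Lemma 7, on $\Omega_n$ and outside an event of probability $O(\nu_j^4)$, we have $\mu_j\le(Z_j-\tau+C/\tau)_+$ and $|W_j|\lesssim\log(1/\nu_j)$. On the exceptional event, use (11), (18) and the Cauchy–Schwarz inequality. This gives $\mathrm E[|(\mu_j-\nu_j)W_j|;\Omega_n]\lesssim\nu_j\log(1/\nu_j)$. The expected absolute contribution is $O(J\int_{a'}^\infty s^{-1-d}\log s\,\mathrm ds)$.

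5. *Lags $j>s_*m$.* By (8) and $\|W\|_\infty\lesssim\lambda\sqrt n$, these contribute $O(n\lambda m^{-d})=O(n/m)=o(J)$.

Letting $a\to0$ and $a'\to\infty$ gives $n\mathcal R/J\to\int_0^\infty\chi(s^{-1-d})\,\mathrm ds$. Lemma 8 and part (i) now yield (4).

(iii) If $\lambda/\lambda_{\rm size}\to\infty$, then $|\hat S|\le Cm=o(J)$ on $\Omega_n$, by Theorem 1. The bound (21) needs only Assumptions 1 and 2, so $|\hat S|=O_P(J)$ in all cases. If $\lambda/\lambda_{\rm risk}\to\infty$, Theorem 1 gives $n\mathcal R/J\ge cn/(mJ)\to\infty$ on $\Omega_n$, and the last claim follows. □
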